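# How wrong can the expansion point be? Sharp thresholds for Taylor-based estimators of functions of expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly truncated Taylor series give unbiased estimates of $\log m$ or $1/m$ from samples with mean $m$. Their convergence theory requires the expansion point to exceed a threshold set by the unknown second moment, which no pilot run can guarantee. We determine what happens below this threshold. The cycling estimator first loses the Monte Carlo rate, with an exponent that we identify, and then diverges. The estimator based on complete U-statistics has the same computational complexity, but keeps its rate and its limit law down to a lower threshold, given exactly by a logarithmic potential. It can converge when it has no expectation, and even when the Taylor series diverges. For lognormal inputs of any variance, every expansion point above $m/2$ works.

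## 1. Introduction

### 1.1 General setting

Let $X,X_1,X_2,\dots$ be IID real random variables with mean $m>0$. To estimate $f(m)$, fix $x_0>0$ and write, near $x_0$,
$$f(x)=\sum_{k\ge0}c_k\Big(1-\frac{x}{x_0}\Big)^k,\qquad c_k=\frac{(-x_0)^kf^{(k)}(x_0)}{k!}.$$
Put $Y=1-X/x_0$, $Y_i=1-X_i/x_0$ and $y=\mathbb E Y$. Let $R$ be independent of the inputs, with $\mathbb P(R\ge k)=(1-p)^k$. The sum estimator (McLeish, 2011; Rhee and Glynn, 2015) is
$$\hat f=\sum_{k=0}^R\frac{c_kU_{R,k}}{(1-p)^k}.\tag{1}$$
Here $U_{n,0}=1$, and $U_{n,k}$ averages $\prod_{i\in S}Y_i$ over some $k$-subsets $S$ of $\{1,\dots,n\}$. Chopin, Crucinio and Singh (2024), henceforth CCS, consider three choices.

- The *simple* estimator $\hat f^{\rm S}$ uses only $S=\{1,\dots,k\}$.
- The *cycling* estimator $\hat f^{\rm C}$ uses the $n$ cyclic shifts of this set, which we call arcs.
- The *MVUE* estimator $\hat f^{\rm M}$ uses all $k$-subsets, so that $U_{n,k}$ is the minimum variance unbiased estimator of $y^k$.

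The last two can both be computed in $O(R^2)$ operations. We study long runs, $p\to0$.

### 1.2 Motivation and contributions

CCS prove that $\hat f^{\rm C}$ is consistent if $\beta^2:=\mathbb EY^2<1$. They choose $x_0$ from a pilot run, and observe that the condition may then fail. We ask what the estimators do when it fails, and how small $x_0$ can be before they stop converging.

The answer involves three thresholds. With $L(x)=\mathbb E\log|1-X/x|$ and $\sup\emptyset=0$, define them by
$$\xi_2=\frac{\mathbb EX^2}{2m},\qquad \mathbb E(X-\xi_1)_+=\frac m2,\qquad \xi_0=\sup\{x>0:L(x)\ge0\}.$$
They satisfy $\xi_0\le\xi_1\le\xi_2$. The table summarises Section 2 for $f(x)=\log x$ or $1/x$, and inputs with finite variance and a Hölder continuous distribution function.

| Expansion point | All three estimators | Error of $\hat f^{\rm C}$ | Error of $\hat f^{\rm M}$ |
|---|---|---|---|
| $x_0>\xi_2$ | unbiased, finite variance | order $p^{1/2}$ | order $p^{1/2}$ |
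| $\xi_1<x_0<\xi_2$ | unbiased, infinite variance | $p^{1-1/\kappa+o(1)}$, $1<\kappa<2$ | same limit law as in row 1 |
| $\xi_0<x_0<\xi_1$ | no expectation | diverges | same limit law as in row 1 |
| $x_0\le\xi_0$ | no expectation | diverges | not tight |

In the first row we also find both variances asymptotically. CCS leave the MVUE variance open, and report that cycling and MVUE behave alike in an experiment. At their recommended expansion point, we show that the two constants differ by a factor less than two.

Section 3 shows that the middle rows can be very wide. For lognormal inputs with $\operatorname{var}(\log X)=\tau^2$, we have $\xi_2=me^{\tau^2}/2$ and $\xi_1\sim me^{\tau^2/2-1}$, whereas $\xi_0<m/2$ for every $\tau$. Proofs are collected in the appendices.

### 1.3 Related work

Taylor-based debiasing was studied by Blanchet, Chen and Glynn (2015). Moka, Kroese and Juneja (2019) analyse a single-term estimator of $1/m$ and find its limit law as $x_0\to\infty$. Like CCS, they work in the range $x_0>\xi_2$. Zhou, Li and Zhang (2021) combine Taylor expansions with U-statistics for bias reduction.

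The MVUE coefficients are normalised elementary symmetric polynomials. Their asymptotics for growing order are studied by Halász and Székely (1976), van Es and Helmers (1988), Major (1999), and Jalowy and Marynych (2026). Bounds on individual coefficients cannot give our threshold. If $x_0<m/2$, the $k$th term of (1) tends to $c_ky^k$, which is unbounded in $k$, so convergence requires cancellation between orders.

The cycling coefficients are incomplete U-statistics (Blom, 1976). For $f(x)=1/x$, cycling is a periodic version of averaging an affine stochastic recursion. Our $\kappa$ is the tail index of Kesten (1973), and the exponent $1-1/\kappa$ is the one suggested by stable limit theorems for such recursions (Buraczewski, Damek and Mikosch, 2016). We prove it directly for general $f$.

### 1.4 Notations and standing assumptions

We assume $\mathbb E|X|<\infty$ and $\sigma^2=\operatorname{var}X\in(0,\infty]$. The sample mean is $\bar X_n$, and $\|\cdot\|_q$ is the $L^q$ norm. Assumption 1 is always in force; the other two are invoked where needed.

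**Assumption 1.** The function $f$ is real-analytic on $(0,\infty)$, the $c_k$ are bounded, and $|c_k|^{1/k}\to1$.

These are the conditions that CCS impose on the coefficients. We drop their requirement $|y|<1$, that is, $x_0>m/2$.

**Assumption 2.** For all $x>0$, with $z=1-x/x_0$,
$$f(x)=c_0\pm\int_{[0,1]}\frac{z}{1-tz}\,\nu(dt).$$
Here $\nu$ is a finite positive measure, and $\nu([1-\varepsilon,1])\ge\varepsilon^\alpha$ for some $\alpha>0$ and all small $\varepsilon$.

Then $c_k=\pm\int t^{k-1}\nu(dt)$ for $k\ge1$, which implies Assumption 1. Examples are $1/x$, with $\nu=\delta_1/x_0$; $\log x$, with $\nu(dt)=dt$; and $x^r$ for $0<|r|<1$, with $\nu(dt)\propto t^{-r}(1-t)^rdt$.

**Assumption 3.** The distribution function of $X$ is Hölder continuous with some exponent $\eta\in(0,1]$.

Any bounded density qualifies. This assumption serves only for lower bounds on errors.

Finally,
$$\mathbb EY^2=1-\frac{2m(x_0-\xi_2)}{x_0^2},\qquad \mathbb E|Y|=1+\frac{2\mathbb E(X-x_0)_+-m}{x_0}.\tag{2}$$
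So for $q=1,2$, the difference $1-\mathbb E|Y|^q$ has the sign of $x_0-\xi_q$. Jensen's inequality gives the ordering of the thresholds. By Fatou's lemma $L$ is upper semicontinuous, so $x_0>\xi_0$ if and only if $L<0$ throughout $[x_0,\infty)$.

## 2. Properties of the sum estimators at an arbitrary expansion point

### 2.1 Moments

The critical moment order is the same for the three estimators.

**Proposition 4.** Let $q\ge1$ and $0<p<1$. Each estimator has a finite $q$th absolute moment if $\mathbb E|Y|^q<(1-p)^{q-1}$, and an infinite one if $\mathbb E|Y|^q>(1-p)^{q-1}$. Each is unbiased if $x_0>\xi_1$, and is not integrable if $x_0<\xi_1$.

This is proved in Appendix A. The case $q=2$ shows that the condition $p<1-\beta^2$ of CCS is sharp up to its endpoint.

### 2.2 Cycling estimator

**Proposition 5.** If $x_0>\xi_1$, then $\hat f^{\rm C}\to f(m)$ in probability as $p\to0$.

If $x_0<\xi_2$ and Assumption 3 holds, then $\kappa:=\max\{q\in[0,2]:\mathbb E|Y|^q\le1\}$ is less than 2, and
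$$\frac{\log|\hat f^{\rm C}-f(m)|}{\log(1/p)}\to\frac1\kappa-1\quad\text{in probability},$$
where $1/0=\infty$. In particular, $|\hat f^{\rm C}|\to\infty$ in probability if $x_0<\xi_1$.

Appendix B gives the proof. Among $n$ inputs there is a run of length $O(\log n)$ whose product is about $n^{1/\kappa}$, and cycling gives this product weight about $1/n$.

### 2.3 Minimum variance unbiased estimator

The MVUE contains even larger products, but they cancel. For $f(x)=1/x$, we show in Appendix C that
$$\hat f^{\rm M}=(1-p)(R+1)\int_0^{1/x_0}\frac{\prod_{i=1}^R(1-sX_i)}{(1-px_0s)^{R+2}}\,ds.\tag{3}$$
The product has typical size $e^{RL(1/s)}$. When $L<0$ on $[x_0,\infty)$, only a neighbourhood of $s=0$ should contribute, so the upper limit of integration should not matter. The next two theorems are our main results.

**Theorem 6.** Suppose that $x_0>\xi_1$, or that $x_0>\xi_0$ and Assumption 2 holds. Then, as $p\to0$,
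$$\hat f^{\rm M}=f(\bar X_R)+O_P\Big(p+p^2\sum_{i=1}^RX_i^2\Big),\tag{4}$$
and $\hat f^{\rm M}\to f(m)$ in probability. If $\sigma^2<\infty$, then
$$p^{-1/2}\{\hat f^{\rm M}-f(m)\}\to\sigma f'(m)\,t_2\quad\text{in distribution},\tag{5}$$
where $t_2$ is a Student variable with two degrees of freedom.

The Student law comes from the randomness of $R$; the plug-in estimator $f(\bar X_R)$ has the same limit. Equation (4) needs only a first moment.

**Theorem 7.** Let Assumptions 2 and 3 hold, let $x_0\le\xi_0$, and put $L^*=\sup_{x\ge x_0}L(x)\ge0$.

1. If $L^*>0$, then $R^{-1}\log|\hat f^{\rm M}|\to L^*$ in probability.
2. If $L^*=0$, then $\liminf_{p\to0}\mathbb P(|\hat f^{\rm M}|>K)\ge1/2$ for every $K$.

Consequently, under these two assumptions, $\hat f^{\rm M}$ is consistent **if and only if** $x_0>\xi_0$.

Both theorems are proved in Appendix C. The difficulty in Theorem 7 is that the integrand in (3) may change sign of order $R$ times, so a large integrand does not imply a large integral. We use interlacing to compare the estimator with the integral of a square.

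### 2.4 Relative merits under correct tuning

For $x_0>\xi_2$, put $D_j=\sum_{k\ge j}(k-j+1)c_ky^{k-j}$ and
$$V^{\rm M}=\sigma^2f'(m)^2,\qquad V^{\rm C}=V^{\rm M}+\frac{\sigma^4}{x_0^4}\sum_{j\ge2}\beta^{2(j-2)}D_j^2.$$

**Proposition 8.** Let $x_0>\xi_2$ and $*\in\{\rm C,M\}$. As $p\to0$,
$$\operatorname{var}\hat f^{*}=\{V^{*}+o(1)\}\,p\log(1/p),$$
and $p^{-1/2}\{\hat f^{*}-f(m)\}\to\sqrt{V^{*}}\,t_2$ in distribution. Under Assumption 2,
$$1<\frac{V^{\rm C}}{V^{\rm M}}\le1+\frac{\sigma^2}{2m(x_0-\xi_2)},$$
with equality on the right for $f(x)=1/x$.

Appendix D contains the proof. CCS recommend $x_0=2\xi_2$, where the bound is $1+\sigma^2/(m^2+\sigma^2)<2$. For $1/x$, the ratio tends to infinity as $x_0\downarrow\xi_2$.

## 3. Tuning the expansion point

### 3.1 Summing a divergent series

For constant inputs all three thresholds equal $m/2$, the boundary of convergence of the Taylor series. Noise can push $\xi_0$ below this value.

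**Example 9.** For standard exponential inputs, $L(x)=-e^{-x}\operatorname{Ei}(x)$, where $\operatorname{Ei}$ is the exponential integral. Hence $\xi_0=0.3725\ldots$, $\xi_1=\log2$ and $\xi_2=1$. At $x_0=2/5$, the Taylor series for $1/m$ is $\frac52\sum_k(-\frac32)^k$. Nevertheless $\hat f^{\rm M}\to1$, at the Monte Carlo rate.

**Example 10.** Let $1/X$ have the arcsine law on $[a,b]$, with $0<a<b$. Its potential $u(s)=\mathbb E\log|s-1/X|$ is constant on $[a,b]$, and is a strictly increasing function of the distance to that interval. This classical fact also underlies the random step sizes of Altschuler and Parrilo (2024). Since $L(x)=u(1/x)-u(0)$, we get $\xi_0=1/(a+b)$, while $m=1/\sqrt{ab}$. So $\xi_0/m$ can be arbitrarily small.

### 3.2 Lognormal inputs and the pilot run

Lognormal laws arise as limits of particle estimates of normalising constants (Bérard, Del Moral and Doucet, 2014).

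**Proposition 11.** Let $\log(X/m)\sim N(-\tau^2/2,\tau^2)$. Then $\xi_0<m/2$ and $\xi_2=me^{\tau^2}/2$ for every $\tau>0$, and $\xi_1\sim me^{\tau^2/2-1}$ as $\tau\to\infty$.

Our results apply conditionally on an independent pilot sample $X'_1,\dots,X'_{n_0}$. CCS take for $x_0$ the larger of the plug-in estimate of $2\xi_2$ and a bootstrap percentile of the plug-in estimate of $\xi_2$. For positive inputs, this choice satisfies
$$\frac{\sum_i(X'_i)^2}{\sum_iX'_i}\le x_0\le\max_iX'_i.\tag{6}$$

**Corollary 12.** For these lognormal inputs, let $n_0=\lceil e^{a\tau^2}\rceil$ and let $x_0$ satisfy (6). As $\tau\to\infty$, with probability tending to one,

- $\xi_0<x_0<\xi_2$ if $1/8<a<9/8$;
- $\xi_0<x_0<\xi_1$ if $1/8<a<1/2$.

Both statements are proved in Appendix E. On the exponential scale, the MVUE attains the Monte Carlo rate with the ninth root of a pilot size that is still necessary for cycling.

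## 4. Conclusion

Finite variance, unbiasedness and consistency of the MVUE estimator are governed by three different thresholds. Cycling loses its rate at the first and its consistency at the second. The MVUE retains its limit law down to the third. This favours the MVUE whenever $x_0$ comes from a pilot run.

These conclusions concern one long run with a fixed input law. They do not shorten the run needed for $\bar X_R$ to approach $m$. Averages of many replicates at fixed $p$ remain subject to the moment restrictions of Proposition 4. For cycling, we have not settled consistency at $x_0=\xi_1$ or the rate at $x_0=\xi_2$.

## Appendix A. Moments and preliminaries

Write $\hat f_n$ for (1) with $R=n$. Constants $C$ may depend on $f$, $x_0$, the input law and fixed auxiliary parameters.

### A.1 Proof of Proposition 4

Here $p$ is fixed. Since $\|U_{n,k}\|_q\le\|Y\|_q^k$,
$$\|\hat f_n\|_q\le C(n+1)\max\{1,\|Y\|_q/(1-p)\}^n.$$
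Hence $\mathbb E|\hat f|^q=\sum_np(1-p)^n\|\hat f_n\|_q^q$ is finite under the stated condition. If $\mathbb E|Y|<1$, Fubini's theorem gives $\mathbb E\hat f=\sum_kc_ky^k=f(m)$.

Conversely, suppose $\mathbb E|\hat f|^q<\infty$. Averaging $\hat f_n$ over permutations of the inputs gives $\hat f_n^{\rm M}$, so $\|\hat f_n^{\rm M}\|_q\le C(1-p)^{-n/q}$. Subtract from $\hat f_n^{\rm M}$ the average of the $n$ leave-one-out versions of $\hat f^{\rm M}_{n-1}$. All orders below $n$ cancel, leaving $c_n(1-p)^{-n}Y_1\cdots Y_n$. Thus
$$|c_n|(1-p)^{-n}\|Y\|_q^n\le2C(1-p)^{-n/q}.$$
Taking $n$th roots gives $\mathbb E|Y|^q\le(1-p)^{q-1}$. ∎

### A.2 Conventions for the limit $p\to0$

Realise $R$ as $\lfloor\mathcal E/|\log(1-p)|\rfloor$, with $\mathcal E$ standard exponential. By conditioning on $\mathcal E$ and dominated convergence, we may prove limits in probability or in distribution for a deterministic $R=n$, with $np$ tending to a positive constant. We write "whp" for "with probability tending to one".

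If $\sqrt n\{\hat f_n-f(m)\}\to N(0,V)$ along all such sequences, then $p^{-1/2}\{\hat f-f(m)\}\to\sqrt V\,t_2$, because $2\mathcal E\sim\chi_2^2$.

When $|y|<1$, summing geometric series gives, for all $n$ and all small $p$,
$$|\mathbb E\hat f_n-f(m)|\le C(p+|y|^n).\tag{7}$$

### A.3 Anti-concentration

Call a polynomial *multi-affine* if it has degree at most one in each variable. Let $\|H\|$ be the largest absolute value of a coefficient of $H$.

**Lemma 13.** Under Assumption 3, for real multi-affine $H$ and $0<\delta\le1/2$,
$$\mathbb P\{|H(Y_1,\dots,Y_d)|<\delta^d\|H\|\}\le Cd\,\delta^{\eta/2}.$$

*Proof.* Let $\max(|A|,|B|)=1$ and suppose $|A+BY|<\delta$. If $|B|\ge\sqrt\delta$, then $|Y+A/B|<\sqrt\delta$. Otherwise $|A|=1$ and $|Y|>1/(2\sqrt\delta)$. Either event has probability at most $C\delta^{\eta/2}$, which settles $d=1$.

In general, write $H=A+BY_d$, where one of the polynomials $A,B$ has norm $\|H\|$. Apply the induction hypothesis to that polynomial, and then apply the case $d=1$ conditionally on $Y_1,\dots,Y_{d-1}$. ∎

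## Appendix B. Proof of Proposition 5

### B.1 Upper bounds

Take the mean of the products over $\lfloor n/k\rfloor$ disjoint arcs of length $k$. Averaging this mean over all rotations gives $U^{\rm C}_{n,k}$.

For independent centred variables $A_j$ and $1\le q\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum A_j|^q\le2\sum\mathbb E|A_j|^q$. As $\lfloor n/k\rfloor\ge n/(2k)$, it follows that
$$\|U^{\rm C}_{n,k}-y^k\|_q\le4(k/n)^{1-1/q}\|Y\|_q^k.\tag{8}$$
The same representation and the $L^1$ law of large numbers give $\|U^{\rm C}_{n,k}-y^k\|_1\to0$ for fixed $k$. If $\|Y\|_1<1$, consistency follows from (7), (8) and dominated convergence.

Now let $x_0<\xi_2$ and let Assumption 3 hold. The set defining $\kappa$ is a closed interval, by convexity and Fatou's lemma. It excludes 2, and it excludes 1 if $x_0<\xi_1$. Since $|Y|$ is not constant, $\mathbb E|Y|^q<1$ for $0<q<\kappa$.

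- If $1<q<\kappa$, then (7) and (8) give $\|\hat f_n^{\rm C}-f(m)\|_q\le Cn^{1/q-1}$.
- If $0<q<\kappa\le1$, subadditivity gives $\mathbb E|U^{\rm C}_{n,k}|^q\le n^{1-q}(\mathbb E|Y|^q)^k$, and hence $\mathbb E|\hat f^{\rm C}_n|^q\le Cn^{1-q}$.

In both cases the error is $O_P(n^{1/q-1})$. Let $q\uparrow\kappa$.

### B.2 Lower bound

Fix $q\in(\kappa,2)$ and $\theta\in(0,1)$. Choose $B$ so that
$$e^\phi:=\mathbb E\big[|Y|^q\mathbf 1\{B^{-1}\le|Y|\le B\}\big]>1.$$
Tilt the law of $Y$ by the normalised integrand, and let $\mu$ be the tilted mean of $\log|Y|$. Relative entropy is nonnegative, so $q\mu\ge\phi$. Put $\varepsilon=\phi/(3q)$ and $\lambda=\mu-\varepsilon>0$. The law of large numbers under the tilted law gives, for large $k$,
$$\mathbb P(|Y_1\cdots Y_k|\ge e^{k\lambda})\ge\tfrac12e^{k\phi-kq(\mu+\varepsilon)}\ge e^{-kq\lambda}.$$

Take $k=\lfloor\theta\log n/(q\lambda)\rfloor$, so that this probability is at least $n^{-\theta}$. Form $\lfloor n/(k+4)\rfloor$ disjoint blocks of $k+4$ consecutive indices. Select the block $\{j,\dots,j+k+3\}$ whose middle $k$ variables have the product $\Pi$ of largest modulus. Then $|\Pi|\ge e^{-\lambda}n^{\theta/q}$ whp.

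The selection does not involve $Y_j,Y_{j+1},Y_{j+k+2},Y_{j+k+3}$. Given the selected block and all other variables, these four are therefore still IID. As a function of them, $\hat f_n^{\rm C}-f(m)$ is multi-affine.

Exactly one arc contains $j+1$ and $j+k+2$ but neither $j$ nor $j+k+3$. So the coefficient of $Y_{j+1}Y_{j+k+2}$ is $c_{k+2}(1-p)^{-k-2}\Pi/n$. Assumption 1 gives $|c_{k+2}|=n^{o(1)}$. Lemma 13, with $\delta=1/\log n$, now yields
$$|\hat f_n^{\rm C}-f(m)|\ge n^{\theta/q-1-o(1)}\quad\text{whp}.$$
Let $\theta\uparrow1$ and $q\downarrow\kappa$. ∎

## Appendix C. Proofs for the MVUE estimator

### C.1 Integral representation

Let $e_k$ be the elementary symmetric polynomials. For $z\in\mathbb R^n$, set
$$F(z)=\sum_{k=0}^nc_k\frac{e_k(z)}{\binom nk},\qquad G(t;z)=\sum_{k=0}^nt^k\frac{e_k(z)}{\binom nk}.$$
With $Z_i=Y_i/(1-p)$, we have $\hat f_n^{\rm M}=F(Z)$. Euler's integral $\binom nk^{-1}=(n+1)\int_0^1v^k(1-v)^{n-k}dv$ gives
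$$G(t;z)=(n+1)\int_0^1\prod_{i=1}^n(1-v+vtz_i)\,dv.\tag{9}$$
Under Assumption 2 we may take the plus sign, by replacing $f$ with $-f$. Then
$$F(z)=c_0+\int\frac{G(t;z)-1}{t}\,\nu(dt),\tag{10}$$
with the integrand extended continuously to $t=0$.

We need two identities. First, for $0\le r\le1$ and $v=(1-p)r/(1-pr)$,
$$1-v+vZ_i=\frac{1-rX_i/x_0}{1-pr}.\tag{11}$$
Substituting this into $G(1;Z)/x_0$, with $r=sx_0$, proves (3). Second, for $v,t\in(0,1]$ and $A=1-v+vt\le1$,
$$\mathbb E\log|1-v+vtY|=\log A+L\Big(\frac{Ax_0}{vt}\Big),\qquad\frac{Ax_0}{vt}\ge x_0.\tag{12}$$

The next lemma is the compactness argument of Wald (1949).

**Lemma 14.** Let $\mathcal K\subset\mathbb C^2$ be compact, with $\mathbb E\log|A+BY|<c$ for all $(A,B)\in\mathcal K$. There is $c'<c$ such that $\sup_{\mathcal K}\prod_{i\le n}|A+BZ_i|\le e^{c'n}$ whp.

*Proof.* For each $(A,B)\in\mathcal K$, monotone convergence provides $\varepsilon>0$ with
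$$\mathbb E\log\{|A+BY|+\varepsilon(1+|Y|)\}<c.$$
The quantity in braces dominates $|A'+B'Y/(1-p)|$ for $(A',B')$ near $(A,B)$ and $p$ small. Take a finite subcover and apply the law of large numbers to each member. ∎

### C.2 Proof of Theorem 6

Let $\bar Z$ be the mean of the $Z_i$, and put
$$\Delta(t)=G(t;Z)-\frac1{1-t\bar Z},\qquad \rho_n=\frac1{n^2}\sum_{i=1}^n(1+X_i^2).$$

**Lemma 15.** Let $T\subset\mathbb C$ be compact. Suppose that $\operatorname{Re}(ty)<1$ and $\mathbb E\log|1-v+vtY|<0$ for all $t\in T$ and $v\in(0,1]$. Then $\sup_T|\Delta|\le C\rho_n$ whp.

*Proof.* All bounds below hold whp, uniformly on $T$. Let $W=1-t\bar Z$. As $\bar Z\to y$, there is a constant $w\in(0,1)$ with $\operatorname{Re}W\ge2w$ and $|W|\le1/w$. If $0\le v\le\delta\le\min(2w^3,w/2)$, it follows that
$$1/2\le|1-vW|\le e^{-wv}.$$
For such $v$, write
$$1-v+vtZ_i=(1-vW)(1+\epsilon_i),\qquad\epsilon_i=\frac{vt(Z_i-\bar Z)}{1-vW}.$$
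Then $\sum_i\epsilon_i=0$. Also $|\epsilon_i|\le v\zeta_i$, where $\zeta_i=C(1+|X_i|)$ and $C$ does not depend on $\delta$.

For complex $\epsilon$, the quantity $|(1+\epsilon)e^{-\epsilon}-1|$ is at most $|\epsilon|^2$ when $|\epsilon|\le1$, by its power series. Otherwise it is at most $e^{2|\epsilon|}+1\le e^{3|\epsilon|}-1$. Put $\Psi=3\sum_i\min(|\epsilon_i|^2,|\epsilon_i|)$. Since $\prod_ie^{-\epsilon_i}=1$,
$$\Big|\prod_i(1+\epsilon_i)-1\Big|\le e^\Psi-1\le\Psi e^\Psi.$$
Fix $\delta$ so small that also $3\mathbb E\min(\delta\zeta_1^2,\zeta_1)<w/2$. The law of large numbers gives $\Psi\le nwv/2$. Moreover $\Psi\le3v^2\sum_i\zeta_i^2$. Thus, for $v\le\delta$,
$$\Big|\prod_i(1-v+vtZ_i)-(1-vW)^n\Big|\le3v^2e^{-nwv/2}\sum_i\zeta_i^2.$$
Integrating, the part of (9) over $[0,\delta]$ equals
$$\frac{1-(1-\delta W)^{n+1}}W+O(\rho_n)=\frac1W+O(\rho_n).$$
The part over $[\delta,1]$ is exponentially small, by Lemma 14 with $c=0$. As $\rho_n\ge1/n$, the lemma follows. ∎

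By Jensen's inequality, Lemma 15 applies to every disc $\{|t|\le r\}$ with $r\,\mathbb E|Y|<1$. On such a disc, $\Delta$ is holomorphic whp.

If $x_0>\xi_1$, we can take $r>1$. Cauchy's estimates bound the $k$th Taylor coefficient of $\Delta$ by $C\rho_nr^{-k}$. Multiplying by $c_k$ and summing gives
$$|F(Z)-f(x_0(1-\bar Z))|\le C\rho_n\quad\text{whp}.\tag{13}$$

If $x_0>\xi_0$ and Assumption 2 holds, let $T$ be the union of $[0,1]$ and a small disc about 0. Lemma 15 applies by (12), since $y<1$. Because $\Delta(0)=0$, Schwarz's lemma on the disc and the uniform bound outside it give $|\Delta(t)|\le Ct\rho_n$ on $[0,1]$. By (10), the difference in (13) is $\int t^{-1}\Delta(t)\,\nu(dt)$. So (13) holds again.

Now $x_0(1-\bar Z)=(\bar X_n-px_0)/(1-p)=\bar X_n+O_P(p)$, which proves (4). Integrability gives $\max_{i\le n}|X_i|=o_P(n)$, so $\rho_n\to0$ in probability and the estimator is consistent. If $\sigma^2<\infty$, then $\rho_n=O_P(1/n)$, and the delta method gives (5). ∎

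### C.3 Proof of Theorem 7

The following identity rests on the classical positivity of partial fraction coefficients for interlacing polynomials.

**Lemma 16.** Let $z_1<\dots<z_{2h+1}$, and let $z^{(-i)}$ be this list with $z_i$ deleted. There are weights $\omega_i>0$, indexed by odd $i$ and summing to one, such that every symmetric multi-affine $H$ in $2h$ variables satisfies
$$H(z_2,z_2,z_4,z_4,\dots,z_{2h},z_{2h})=\sum_{i\text{ odd}}\omega_iH(z^{(-i)}).$$

*Proof.* Let $A(u)=\prod_{j\text{ even}}(u-z_j)$ and $B(u)=\prod_{i\text{ odd}}(u-z_i)$. Then
$$\frac{A(u)}{B(u)}=\sum_{i\text{ odd}}\frac{\omega_i}{u-z_i},\qquad\omega_i=\frac{A(z_i)}{B'(z_i)}.$$
Each $\omega_i$ is positive, since $A$ and $B$ have equally many zeros to the right of $z_i$. Letting $u\to\infty$ gives $\sum\omega_i=1$. Multiplying by $AB$ gives $A(u)^2=\sum_i\omega_i\prod_{j\ne i}(u-z_j)$. Comparing coefficients proves the claim for $e_0,\dots,e_{2h}$, which span the possible $H$. ∎

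Fix $x\ge x_0$. Put $\ell_i=\log|1-X_i/x|$, $h=\lfloor(n-1)/2\rfloor$ and $S=\sum_{i\le2h+1}\ell_i$. We claim that
$$|F(Z)|\ge n^{-C}e^S-C\quad\text{whp}.\tag{14}$$
Assumption 3 and integrability give $\mathbb P(|\ell_1|>u)\le Ce^{-\eta u}$. Set $b=7/\eta$. Whp, the $Z_i$ are distinct, $|Z_i|\le n^b$, and $|\ell_i|\le b\log n$ for all $i\le n$.

*Step 1: passing to a doubled sample.* For $i\le2h+1$, obtain $Z^{[i]}$ from $Z$ by replacing $Z_i$ with 1, and also replacing $Z_n$ with 1 if $n$ is even.

Given the other variables, $F(Z)$ is a multi-affine polynomial $H$ in the one or two corresponding $Y$ variables. Setting these to $1-p$ gives $|F(Z^{[i]})|\le4\|H\|$. Apply Lemma 13 with $\delta=n^{-3/\eta}$. The failure probability is $O(n^{-3/2})$ for each $i$, so
$$|F(Z)|\ge n^{-b}\max_i|F(Z^{[i]})|\quad\text{whp}.$$
Let $\widetilde Z\in\mathbb R^n$ consist of two copies of each even-ranked value among $Z_1,\dots,Z_{2h+1}$, followed by $n-2h$ ones. By Lemma 16, $F(\widetilde Z)$ is a convex combination of the $F(Z^{[i]})$. Hence
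$$|F(Z)|\ge n^{-b}F(\widetilde Z)\quad\text{whp}.\tag{15}$$

*Step 2: positivity.* For $z=\widetilde Z$ and $t\in[0,1]$, the integrand in (9) is a square times $(1-v+vt)^{n-2h}$. It is nonnegative, so $G(t;\widetilde Z)\ge0$.

For any $z$ with $\max|z_i|\le n^b$, the series defining $G$ gives
$$|G(t;z)-1|/t\le2n^b\qquad\text{for }0\le t\le1/(2n^b).\tag{16}$$
Together, these facts give $\{G(t;\widetilde Z)-1\}/t\ge-2n^b$ on all of $[0,1]$.

*Step 3: the size of the square.* List $\ell_1,\dots,\ell_{2h+1}$ in the order of the corresponding $Z_i$, as $\ell_{(1)},\dots,\ell_{(2h+1)}$. This sequence decreases and then increases, with either part possibly empty. Its total variation is therefore at most $4b\log n$, and its alternating sum is at most $5b\log n$ in modulus. Thus
$$2\sum_{j=1}^h\ell_{(2j)}\ge S-5b\log n.$$
Let $v^*$ be the value of $v$ in (11) for $r=x_0/x$. Then $v^*\le1$, $v^*\to r>0$, and $|1-v^*+v^*Z_i|\ge e^{\ell_i}$.

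Put $\varepsilon=n^{-2b-2}$, and take $v\in[v^*-\varepsilon,v^*]$ and $t\in[1-\varepsilon,1]$. The factor $1-v+vtZ_i$ differs from $1-v^*+v^*Z_i$ by at most $3\varepsilon n^b\le e^{\ell_i}/n$. Also $1-v+vt\ge1-1/n$. Restricting (9) to these $v$ gives
$$G(t;\widetilde Z)\ge\varepsilon(1-1/n)^n\,n^{-5b}e^S\qquad\text{for }t\in[1-\varepsilon,1].$$
By (10), Step 2 and Assumption 2,
$$F(\widetilde Z)\ge\tfrac14\varepsilon^{1+\alpha}n^{-5b}e^S-Cn^b.$$
With (15), this proves (14).

*Step 4: the two cases.* If $L^*=0$, take $x=\xi_0$. Upper semicontinuity gives $L(x)=0$. The $\ell_i$ are then centred, with finite positive variance, so $\mathbb P(S>n^{1/4})\to1/2$. Part 2 follows from (14).

If $L^*>0$, take $x$ with $L(x)>0$ arbitrarily close to $L^*$. Since $S/n\to L(x)$, (14) gives the lower bound in part 1.

For the upper bound, (12) gives $\mathbb E\log|1-v+vtY|\le L^*$ on $[0,1]^2$, the case $vt=0$ being immediate. For any $c>L^*$, Lemma 14 yields $\sup_{t\in[0,1]}|G(t;Z)|\le(n+1)e^{cn}$ whp. Equations (10) and (16) then give $|F(Z)|\le Cn^{b+1}e^{cn}$. ∎

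## Appendix D. Proof of Proposition 8

By symmetrisation, (8) also holds for the MVUE coefficients. Take $q=2$ and fix $p_0<1-\beta$. The terms with $k>K$ contribute to $\sqrt n(\hat f_n-\mathbb E\hat f_n)$ an amount whose $L^2$ norm tends to zero as $K\to\infty$, uniformly in $n$ and $p\le p_0$. In the remaining terms, dropping $(1-p)^{-k}$ costs $O(p)$ in the same norm.

It therefore suffices to study $T_K=\sum_{k\le K}c_kU_{n,k}$. Let $D_{j,K}$ be the sum defining $D_j$, restricted to $k\le K$. Put $s^2=\sigma^2/x_0^2$, so that $\beta^2=s^2+y^2$.

For the MVUE, $T_K$ is a U-statistic of fixed order with linear term $n^{-1}D_{1,K}\sum_i(Y_i-y)$. Hence it is asymptotically normal and $n\operatorname{var}T_K\to s^2D_{1,K}^2$ (Hoeffding, 1948).

For cycling, let $n>2K$ and expand $nT_K$ in the orthogonal products $\prod_{i\in I}(Y_i-y)$. Each nonempty $I$ that occurs has a unique shortest containing arc, of some length $j\le K$. It lies in $k-j+1$ arcs of each length $k\in[j,K]$. Its coefficient is thus $y^{j-|I|}D_{j,K}$. Summing over the $n$ positions of the arc and the subsets of its interior gives
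$$n\operatorname{var}T_K=s^2D_{1,K}^2+s^4\sum_{j=2}^K(s^2+y^2)^{j-2}D_{j,K}^2.$$
Up to $O(1/n)$ in $L^2$, $T_K$ is the mean of a stationary, $K$-dependent, square-integrable sequence. Such a mean is asymptotically normal (Brockwell and Davis, 1991, Theorem 6.4.2).

Let $K\to\infty$, noting that the $D_{j,K}$ are uniformly bounded and $D_1=-x_0f'(m)$. With (7) and Appendix A.2, this gives the limit laws. It also shows that $n\operatorname{var}\hat f_n^*$ is bounded, and tends to $V^*$ as $n\to\infty$ and $p\to0$ jointly.

We have $\sum_{n\ge1}p(1-p)^n/n=p\log(1/p)$, and each fixed $n$ contributes $O(p)$. Hence $\mathbb E\operatorname{var}(\hat f^*\mid R)=\{V^*+o(1)\}p\log(1/p)$. By (7), $\operatorname{var}\mathbb E(\hat f^*\mid R)=O(p)$. This proves the variance formula.

Under Assumption 2, $|D_j|=\int t^{j-1}(1-ty)^{-2}\nu(dt)$. So $0<|D_j|\le|D_1|$, with equality for $1/x$. Consequently $1<V^{\rm C}/V^{\rm M}\le1+s^2/(1-\beta^2)$, which is the stated bound by (2). ∎

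## Appendix E. Proofs for lognormal inputs

By scaling, take $m=1$. Let $\Phi$ be the standard normal distribution function.

### E.1 Proof of Proposition 11

The value of $\xi_2$ follows from $\mathbb EX^2=e^{\tau^2}$.

Under size-biasing, $\log X\sim N(\tau^2/2,\tau^2)$. For $x=e^{\tau^2/2-c}$ and $\mathcal E$ standard exponential, this gives
$$\mathbb E(X-x)_+=\mathbb E\,\Phi\Big(\frac{c-\mathcal E}{\tau}\Big)=\frac12+\frac{c-1+o(1)}{\tau\sqrt{2\pi}}.$$
The asymptotic value of $\xi_1$ follows by monotonicity in $x$.

It remains to show that $L(e^d/2)<0$ for every $d\ge0$. This quantity is a positive multiple of $\int\psi(u)g(u+d)\,du$, where
$$\psi(u)=e^{-u/2}\log|1-2e^u|,\qquad g(u)=e^{-u^2/(2\tau^2)}.$$
The function $\psi$ has the sign of $u$, and $g(u+d)/g(u)$ is nonincreasing. Hence $\psi(u)g(u+d)\le g(d)\psi(u)g(u)$, and it suffices to prove $\int\psi g<0$.

The substitution $2e^u=t^{-2}$ gives
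$$\int_{\mathbb R}\psi=2\sqrt2\int_0^\infty\log|1-t^{-2}|\,dt=0,$$
because the antiderivative $(t+1)\log(t+1)+(t-1)\log|t-1|-2t\log t$ vanishes at both ends.

For $u>0$ and $w=e^u$, the sum $\psi(u)+\psi(-u)$ has the sign of
$$J(w)=\log(2w-1)+w\log|1-2/w|.$$
We have $J(1)=0$, and on $(1,2)$,
$$J'(w)=\frac2{2w-1}+\log\Big(\frac2w-1\Big)-\frac2{2-w}<0.$$
On $(2,\infty)$, both terms of $J$ increase, and $J$ runs from $-\infty$ to $\infty$. So $\psi(u)+\psi(-u)$ changes sign exactly once, from negative to positive, at some $u_0>0$. As $g$ is even and decreasing on $(0,\infty)$,
$$\int_{\mathbb R}\psi g=\int_0^\infty\{\psi(u)+\psi(-u)\}\{g(u)-g(u_0)\}\,du<0.\qquad∎$$

### E.2 Proof of Corollary 12

The maximum of $n_0$ standard normal variables is $\sqrt{2\log n_0}\,\{1+o_P(1)\}$. So $M=\max_iX'_i$ satisfies
$$\log M=\tau^2\{\sqrt{2a}-1/2+o_P(1)\}.$$
By (6) and Proposition 11, $x_0<\xi_2$ whp if $a<9/8$, and $x_0<\xi_1$ whp if $a<1/2$.

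For the lower bound, $a>1/8$ gives $M>1$ whp, and then
$$\sum_iX'_i(X'_i-\tfrac12)\ge\tfrac12M^2-\tfrac12\sum_iX'_i\mathbf 1\{X'_i\le1\}.$$
The last sum has mean $n_0\Phi(-\tau/2)\le2e^{(a-1/8)\tau^2}$. For $1/8<a<9/8$, we have $2\sqrt{2a}-1>a-1/8$. By Markov's inequality, the right-hand side is therefore positive whp. Then (6) gives $x_0>1/2>\xi_0$. ∎
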